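# Offline-to-Online Reinforcement Learning Has a Discontinuous Regret Frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner holds $m$ episodes from a logging policy and then acts for $n$ episodes. How much must it risk against the logging policy to reach regret $n\varepsilon$ against the optimal policy? We answer this question for tabular Markov decision processes with $S$ states and $A$ actions under single-policy coverage. Our upper and lower bounds match for every $m$, $n$ and $\varepsilon$, up to factors polynomial in the episode length and in logarithms. Budget-based exploration pays $SA/\varepsilon$. We show that this price is optimal only below a threshold set by state coverage. At that threshold it falls abruptly to a level bounded independently of $S$, and at a second threshold it vanishes. In particular, with state coverage $C_{\rm s}$ and state-action coverage $C_{\rm a}$, the best regret compatible with a constant loss against the logging policy is
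$$\tilde\Theta\Big(\min\Big\{n,\ n\sqrt{SC_{\rm a}/(m+n)},\ \sqrt{n(C_{\rm a}+SAC_{\rm s})}\Big\}\Big).$$

## 1 Introduction

In offline-to-online learning, a learner inherits the logs of a deployed policy and takes over the decisions. It is judged by two regrets, one against the optimal policy and one against the policy it replaces. Pessimism protects the second and optimism controls the first. Sentenac et al. (2025) combined the two principles in multi-armed bandits through an exploration budget, and Chandak et al. (2026a) did so in linear bandits.

The latter paper asks how this tradeoff behaves in structured environments. It proves upper bounds along a smooth curve and leaves the role of coverage open. For Markov decision processes (MDPs), budget arguments give a similar curve, on which the product of the two regrets is of order $SAn$. We determine the optimal tradeoff in MDPs as a function of coverage and find that it has jumps.

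Our method rests on the fact that detecting a profitable change can be much cheaper than learning a good policy. If the logging policy visits the states that matter and is suboptimal, then changing its actions at a single step improves it. Our algorithm, ScoutOtO, looks for such changes on a small random set of states. It can often do so at no expected cost, by concentrating the logging policy's own randomization on that set. The profit from a change then finances unrestricted exploration.

ScoutOtO takes an allowance $b$ and needs no coverage parameter. It competes with every covered deterministic policy (Theorem 1) and respects the allowance in every MDP (Theorem 2). Together with plain pessimism at short horizons, it attains the whole frontier, and Theorem 3 shows that no learner does better. The main lower bound is a three-step MDP in which deciding whether exploration is worthwhile takes as many episodes as learning.

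## 2 Related Work

**Warm starts from offline data.** Vijayan et al. (2026) and Chandak et al. (2026b) bound the regret against the optimum in linear bandits with offline data. In MDPs, pessimism has error $\sqrt{SC_{\rm a}/m}$ under single-policy coverage (Rashidinejad et al., 2021; Xie et al., 2021), and Wagenmaker and Pacchiano (2023) study the online samples needed to complete a dataset. Xie et al. also show that the better of a purely offline and a purely online method has minimax sample complexity. Regime IV below is the regret counterpart of their lower bound. These results do not constrain the loss against the logging policy. Under that constraint, a hybrid method can be polynomially better than both.

**Conservative exploration.** Lattimore (2015) found the frontier of regrets in multi-armed bandits. Exploration budgets were developed by Wu et al. (2016) and extended to MDPs by Garcelon et al. (2020) and Yang et al. (2022). For an additive allowance $b$, the bound of Yang et al. reads $\tilde O(\sqrt{SAn}+SAn/b)$, and their matching lower bound assumes no coverage. Deploying only certified improvements follows Thomas et al. (2015).

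**Testing versus learning.** Cutkosky et al. (2022) test a hint on the Euclidean ball with a fixed random perturbation and then switch to a standard algorithm. We borrow this test-then-switch structure. Sampling a few regions and examining them closely is familiar from active property testing (Balcan et al., 2012). Estimating optimal values in bandits is studied by Kong et al. (2020), Maiti et al. (2026) and in arXiv:2612.11476. Our lower bounds use moment matching (Lepski et al., 1999; Cai and Low, 2011) and a known form of XOR lemma (Shaltiel, 2003; Maurer et al., 2007). We prove the versions we need.

## 3 Problem Setting

**Notation.** We set $\ell=\lceil c\log(SAH(m+n))\rceil$ for a large absolute constant $c$, where $H$ is the episode length. The symbols $\tilde O$ and $\tilde\Theta$ hide factors polynomial in $H$ and $\ell$.

### 3.1 MDPs with Offline Data

There are $A\ge2$ actions and at most $S$ states, divided into known layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$. An action in layer $h$ yields a random reward. Independently, it leads to a state in layer $h+1$ or ends the episode. The reward and transition laws are unknown.

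**Assumption 1 (Bounded returns).** Rewards are nonnegative and sum to at most $1$ along every trajectory.

**Assumption 2 (Offline data).** The dataset $\mathcal D$ consists of $m\ge0$ independent episodes of a known Markov policy $\mu$.

Let $V^\pi$ and $Q^\pi$ be the value functions of a policy $\pi$, and put $v(\pi)=V^\pi(s_1)$ and $v_*=\max_\pi v(\pi)$. Let $d^\pi(s)$ and $d^\pi(s,a)$ be its visit probabilities. With the advantage $\alpha(s,a)=Q^\mu(s,a)-V^\mu(s)$, the performance difference lemma (Kakade and Langford, 2002) states
$$v(\pi)-v(\mu)=\sum_{s,a}d^\pi(s,a)\,\alpha(s,a).\tag{1}$$

### 3.2 Performance Metrics

Let $Y_t$ be the return of online episode $t$. The regret against $\pi$ is $R_n(\pi)=nv(\pi)-\mathbb E\sum_{t\le n}Y_t$. We write $R_n$ for the regret against an optimal policy and $R_n^{\rm off}=R_n(\mu)$.

### 3.3 Coverage and the Frontier

A deterministic policy $\pi$ is *$(C_{\rm s},C_{\rm a})$-covered* if, for all $s$ and $a$,
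$$d^\pi(s)\le C_{\rm s}\,d^\mu(s)\qquad\text{and}\qquad d^\pi(s,a)\le C_{\rm a}\,d^\mu(s,a).$$
An infinite coefficient imposes no condition. Let $\mathcal I(C_{\rm s},C_{\rm a})$ be the class of instances (an MDP and a logging policy) that have a covered optimal policy. Define
$$\varepsilon_{\rm on}=\sqrt{\frac{SA}{n}},\qquad \varepsilon_{\rm off}=\sqrt{\frac{SC_{\rm a}}{m+n}},\qquad \varepsilon_{\rm s}=\sqrt{\frac{SAC_{\rm s}}{n}},\qquad \varepsilon_{\rm a}=\sqrt{\frac{C_{\rm a}}{n}},$$
and $L_*=\min\{S,\ C_{\rm s},\ \varepsilon_{\rm off}^2/\varepsilon^2\}$. We will show that the price of regret $n\varepsilon$ is
$$\Phi(\varepsilon)=\begin{cases}
0 & \text{(I) } \ \varepsilon\ge\varepsilon_{\rm off}\ \text{ or }\ \varepsilon\ge\max\{\varepsilon_{\rm s},\varepsilon_{\rm a}\},\\
AL_*/\varepsilon & \text{(II) } \ \varepsilon_{\rm s}\le\varepsilon<\min\{\varepsilon_{\rm a},\varepsilon_{\rm off}\},\\
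SA/\varepsilon & \text{(III) } \ \varepsilon_{\rm on}\le\varepsilon<\min\{\varepsilon_{\rm s},\varepsilon_{\rm off}\},\\
\infty & \text{(IV) } \ \varepsilon<\min\{\varepsilon_{\rm on},\varepsilon_{\rm off}\}.
\end{cases}$$

## 4 Method

We use one optimistic and one pessimistic subroutine.

**Proposition 1 (Zhang et al., 2024, Theorem 1).** Run for any prescribed number $t\le n$ of episodes, the algorithm MVP plays Markov policies $\pi_1,\dots,\pi_t$ such that, with probability at least $1-e^{-\ell}$,
$$\sum_{i\le t}(v_*-v(\pi_i))\le\kappa\sqrt{SAt},\qquad \kappa=O(H^{3/2}\ell^{5/2}).$$

We enlarge $\kappa$ so that $\kappa\ge16\sqrt\ell$. The next result is standard, and Appendix A proves the form we use.

**Proposition 2.** From $t\ge1$ episodes of $\mu$ one can compute a policy $\hat\pi$ and a certificate $\gamma$ with the following property. With probability $1-O(SAe^{-\ell/2})$, every $(C_{\rm s},C_{\rm a})$-covered $\pi$ satisfies
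$$v(\pi)-v(\mu)-14H\sqrt{\ell SC_{\rm a}/t}\ \le\ \gamma\ \le\ v(\hat\pi)-v(\mu).$$

### 4.1 Scouting

ScoutOtO works in epochs indexed by $T=1,2,4,\dots$. An epoch starts with $T$ episodes of $\mu$. These give visit frequencies $\hat d(s)$ and mean returns-to-go $\hat V(s)$.

A *hypothesis* $(h,\Delta,p,k)$ consists of a layer and three powers of two, with $\Delta,p\le1\le k\le S$. It asserts that at least $k$ states of
$$U=\{s\in\mathcal S_h:\ p\le\hat d(s)<2p\}$$
have an action of advantage at least $\Delta$. Set
$$M=5H\ell^4,\qquad N=256\ell/\Delta^2,\qquad \rho=\min\{1,32\ell/k\},\qquad \Gamma=kp\Delta/64 .$$
The hypothesis is *eligible* if there is time to test it and acting on it would pay off:
$$Tp\ge8AN\qquad\text{and}\qquad SAN\Delta\le n\Gamma/(2M).\tag{2}$$

A *sample* of $(s,a)$ is the return-to-go of an episode that takes $a$ at $s$ and then follows $\mu$. A data source with at least $N$ samples gives an estimate $\hat\alpha(s,a)$, the mean of the first $N$ samples minus $\hat V(s)$.

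To *scout* a hypothesis, mark each state of $U$ independently with probability $\rho$ and consult three sources.

1. **Offline data.** Use the samples in $\mathcal D$.

2. **Correlated replay.** For $s\in U$, choose a distribution $\mu^+(\cdot|s)$ with
$$\min\{\mu(a|s)/\rho,\ 1/A\}\le\mu^+(a|s)\le\mu(a|s)/\rho .$$
One exists because the lower bounds sum to at most $1$ and the upper bounds to at least $1$. For $T$ episodes, play $\mu^+$ at marked states, $(\mu-\rho\mu^+)/(1-\rho)$ at unmarked states of $U$, and $\mu$ elsewhere.

3. **Paid probe.** Run this only if the number of marked states times $AN\Delta$ is at most $b/M$. For $T$ episodes follow $\mu$, except that at a marked state you take its first unfinished action, if there is one. An action is finished after $N$ samples. It is also finished after $j$ samples if their mean is below $\hat V(s)-\sqrt{\ell/j}$.

A marked state *passes* if some source gives $\hat\alpha(s,a)\ge3\Delta/4$ for some $a$. The scout *succeeds* if at least $\rho k/4$ marked states pass.

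Success triggers a *rollout*, which is a paid probe of all of $U$, run regardless of $b$. The rollout outputs a modified copy of $\mu$: at each state where this probe finds an action with $\hat\alpha\ge\Delta/2$, the new policy takes such an action.

**Proposition 3.** On the high-probability event $\mathcal E$ of Appendix A, every rollout outputs a policy of value at least $v(\mu)+\Gamma$.

### 4.2 Algorithm

The exploration budget $B$ is the allowance plus the profit that the best rollout can still earn.

**Algorithm 1 (ScoutOtO).** *Input:* $\mathcal D$, $\mu$, $n$ and an allowance $b\ge0$.

Set $\Gamma_*=0$, $\pi_{\rm safe}=\mu$ and $\tau=2(M+1)\kappa\,\varepsilon_{\rm on}$. For $T=1,2,4,\dots$ with $T\le n/(2M)$:

1. Play $\mu$ for $T$ episodes. Let $\gamma_1$ be the certificate of Proposition 2, computed from these episodes and $\mathcal D$.
2. Scout each eligible hypothesis and roll out each success. After a rollout with $\Gamma>\Gamma_*$, set $\Gamma_*=\Gamma$ and let $\pi_{\rm safe}$ be its output.
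3. Set $B=b+n\Gamma_*/2$. Run a fresh copy of MVP for $T'=\min\{T,\lfloor B^2/(M^2\kappa^2SA)\rfloor\}$ episodes. Let $\gamma_2$ be its mean return minus $\hat V(s_1)+2\sqrt{\ell/T'}$, or $-\infty$ if $T'=0$.
4. If $\max\{\gamma_1,\gamma_2\}\ge\tau$, *switch*: run a fresh copy of MVP for all remaining episodes and stop.

If no switch occurs, play $\pi_{\rm safe}$ for the remaining episodes.

**Remark 1 (Length of the search).** Call each replay, probe, rollout or MVP run in steps 1–3 a *block*. By (2), an epoch has at most $H\ell^3$ eligible hypotheses, and there are at most $\ell$ epochs. So there are at most $M$ blocks, and they use at most $n/2$ episodes. The running time is polynomial.

## 5 Regret Analysis of ScoutOtO

### 5.1 Regret relative to $v_*$

Suppose a covered policy beats $\mu$ by $g$. By (1), changes at a single layer gain about $g/C_{\rm s}$, which is worth about $ng/C_{\rm s}$ over the run. Finding the full improvement with MVP costs about $SA/g$. The profit covers this cost exactly when $g$ is at least of order $\varepsilon_{\rm s}$.

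**Theorem 1.** Let $\pi$ be any $(C_{\rm s},C_{\rm a})$-covered policy, and let $\varepsilon\ge\varepsilon_{\rm on}$ satisfy $\Phi(\varepsilon)\le b$. Then ScoutOtO has $R_n(\pi)=\tilde O(n\varepsilon)$.

The algorithm does not depend on $\pi$, $C_{\rm s}$, $C_{\rm a}$ or $\varepsilon$, so the bound holds for all of them at once. Plain pessimism handles the remaining feasible range.

**Proposition 4.** Let $C_{\rm a}\ge2A$ and $\varepsilon_{\rm off}\le\varepsilon<\varepsilon_{\rm on}$. Apply Proposition 2 to $\mathcal D$, and play $\hat\pi$ if $\gamma>0$ and $\mu$ otherwise. Then $R_n^{\rm off}\le1/n$, and $R_n(\pi)=\tilde O(n\varepsilon)$ for every $(C_{\rm s},C_{\rm a})$-covered $\pi$.

### 5.2 Regret relative to $v(\mu)$

Any spending beyond $b$ is backed by a certified profit, so this guarantee needs no coverage.

**Theorem 2.** For every MDP and every logging policy, ScoutOtO has $R_n^{\rm off}\le b+1/n$.

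### 5.3 A Matching Lower Bound

**Theorem 3.** There is an absolute constant $c_0$ for which the following holds. Let $S\ge c_0$, $4\le C_{\rm s}<\infty$, $4A\le C_{\rm a}<\infty$ and $H\ge3+\log_2\min\{S,C_{\rm s}\}$. Put $\Lambda=c_0\log^5(SA)$ and let $\varepsilon\in(0,1]$. Suppose a learner has $R_n\le n\varepsilon/\Lambda$ on every instance of $\mathcal I(C_{\rm s},C_{\rm a})$. Then $\Phi(\varepsilon)<\infty$, and on some instance of this class
$$R_n^{\rm off}\ge\Phi(\varepsilon)/\Lambda .$$
In regimes III and IV, $H\ge3$ suffices.

**Corollary 1.** Under the conditions of Theorem 3, the minimax regret on $\mathcal I(C_{\rm s},C_{\rm a})$ among learners with $R^{\rm off}_n\le1$ is $\tilde\Theta(n\varepsilon_0)$, where $\varepsilon_0=\min\{1,\varepsilon_{\rm off},\max\{\varepsilon_{\rm s},\varepsilon_{\rm a}\}\}$.

*Proof.* For the upper bound, play $\mu$ if $\varepsilon_0=1$. Otherwise use ScoutOtO with $b=0$, or Proposition 4. For the lower bound, apply Theorem 3 with $\varepsilon=\varepsilon_0/(2\Lambda)$, for which $\Phi(\varepsilon)\ge A/\varepsilon>\Lambda$. ∎

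**Remark 2 (Size of the jump).** Suppose $C_{\rm s}\le S$ and $\varepsilon_{\rm s}<\varepsilon_{\rm off}$. Just below $\varepsilon_{\rm s}$ the price is $\sqrt{SAn/C_{\rm s}}$, and at $\varepsilon_{\rm s}$ it is at most $\sqrt{AC_{\rm s}n/S}$. Relaxing the regret target by a factor $\tilde O(1)$ therefore cuts the price by a factor of order at least $S/C_{\rm s}$.

**Remark 3 (Value of offline data).** In regime III, additional data do not reduce the price until they suffice for offline learning. In regime II, the price falls as $1/m$ once the last term of $L_*$ is the smallest.

**Remark 4 (Comparison with offline learning).** Suppose $\mu$ takes a uniform action with probability $\xi$, so that we may take $C_{\rm a}=AC_{\rm s}/\xi$, and let $m\le n$. The offline rate $n\varepsilon_{\rm off}$ is of order $\sqrt{nAC_{\rm s}S/\xi}$. ScoutOtO with $b=0$ achieves $\tilde O(\sqrt{nAC_{\rm s}(S+1/\xi)})$.

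## 6 Conclusion

We determined the offline-to-online frontier of tabular MDPs under single-policy coverage. State coverage decides whether local improvements can finance exploration. State-action coverage and the size of the dataset decide how cheaply those improvements can be detected.

Our guarantees hold in expectation, for a known number of episodes and a known logging policy. We have not optimized the dependence on $H$, and the lower bound does not treat $C_{\rm s}<4$ or $C_{\rm a}<4A$. Whether the same jumps occur under function approximation is open.

## A Concentration

Let $X$ be a sum of independent Bernoulli variables and let $x>0$. Chernoff's method with exponents $1/2$ and $-1$ gives
$$\mathbb P\big(X>\tfrac32\mathbb EX+x\big)\le e^{-x/2},\qquad \mathbb P\big(X<\tfrac12\mathbb EX-x\big)\le e^{-x}.\tag{3}$$

Fix the comparator $\pi$. Let $\mathcal E$ be the event that all of the following hold.

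- **Counts.** Each count used below lies in $[\bar X/2-\ell,\ 3\bar X/2+\ell]$, where $\bar X$ is its conditional mean. The counts are visits to states and pairs in $\mathcal D$ and in replays, visits to probed states, and numbers of marks in the sets $U$, $G^+$ and $G$ defined below. These sets are determined before the marks are drawn, so each count is conditionally binomial.
- **Means.** In every source, the mean of the first $j$ samples is within $\sqrt{\ell/j}$ of $Q^\mu(s,a)$. The same holds for returns-to-go under $\mu$ and $V^\mu(s)$. The mean return of each MVP block is within $\sqrt{\ell/T'}$ of the mean value of its policies.
- **Subroutines.** The conclusions of Propositions 1 and 2 hold at every call.

There are polynomially many such statements in $SAH(m+n)$. By (3) and the Hoeffding–Azuma inequality, $\mathbb P(\mathcal E^c)\le(m+n)^{-2}$ when $c$ is large.

### A.1 Proof of Proposition 2

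If $t<H$, take $\hat\pi=\mu$ and $\gamma=-1$. Otherwise form $H$ disjoint groups of $t_0=\lfloor t/H\rfloor$ episodes. Work backwards through the layers, using group $h$ for layer $h$.

If $(s,a)$ occurs $j(s,a)$ times, let $\underline Q(s,a)$ be the empirical mean of the reward plus $\underline V$ at the next state, minus $2\sqrt{\ell/j(s,a)}$, clipped to $[0,1]$. Set it to $0$ if $j(s,a)=0$. Let $\underline V=\max_a\underline Q$, and let $\hat\pi$ be greedy. The groups are independent, so Hoeffding's inequality and backward induction give $\underline V\le V^{\hat\pi}$ and
$$v(\pi)-\underline V(s_1)\le\sum_s d^\pi(s)\min\Big\{1,\ 4\sqrt{\ell/j(s,\pi(s))}\Big\}.$$
By (3), the minimum is at most $8\sqrt{\ell/(t_0d^\mu(s,\pi(s)))}$. The sum is then at most
$$8\sqrt{\ell C_{\rm a}/t_0}\,\sum_s\sqrt{d^\pi(s)}\le12H\sqrt{\ell SC_{\rm a}/t}.$$
Let $\bar Y$ be the mean return of the $t$ episodes, which is within $\sqrt{\ell/t}$ of $v(\mu)$. Take $\gamma=\underline V(s_1)-\bar Y-\sqrt{\ell/t}$. ∎

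## B Analysis of Scouting

Assign each online episode a *charge* in $[-1,1]$.

- An episode of a paid probe or rollout has charge $-\alpha(s,a)$ if it forces $a$ at $s$, and $0$ if it forces nothing.
- An episode of correlated replay has charge $0$.
- Any other episode, played with policy $\pi_t$, has charge $v(\mu)-v(\pi_t)$.

Correlated replay has a fixed length and changes only one layer. The value of a policy is linear in the decision rule of one layer, and this rule averages to $\mu$ over the marks. Hence each such episode has expected return $v(\mu)$, given the history before the marking. Together with (1), this shows that
$$R_n^{\rm off}=\mathbb E[\text{total charge}].\tag{4}$$

**Lemma 1.** On $\mathcal E$, the following hold for every eligible hypothesis and every $s\in U$.

- (a) $d^\mu(s)\ge p/2$, and every estimate $\hat\alpha(s,a)$ has error at most $\Delta/8$.
- (b) A paid probe of $s$ collects $N$ samples of every action with $\alpha(s,a)\ge\Delta/16$.
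- (c) The charge of a paid probe at $s$ is at most $AN\Delta$.

*Proof.* In step 1 the state was visited at least $Tp\ge8AN$ times. So $Td^\mu(s)\ge\frac23(Tp-\ell)\ge Tp/2$, and $|\hat V(s)-V^\mu(s)|\le\sqrt{\ell/N}=\Delta/16$. This gives (a).

A probe visits $s$ at least $Tp/4-\ell\ge AN$ times, so every action finishes. An action with $\alpha\ge\Delta/16$ has $Q^\mu(s,a)\ge\hat V(s)$ and never finishes early. This gives (b).

If an action is taken again after $j\ge1$ samples, then $-\alpha(s,a)\le2\sqrt{\ell/j}+\Delta/16$. Its total charge is at most $1+4\sqrt{\ell N}+N\Delta/16\le N\Delta$. This gives (c). ∎

### B.1 Proof of Proposition 3

Let $G^+=\{s\in U:\max_a\alpha(s,a)\ge5\Delta/8\}$. Every passing state lies in $G^+$. If $\rho=1$, success gives $|G^+|\ge k/4$. If $\rho<1$, it gives $\frac32\rho|G^+|+\ell\ge8\ell$, and so $|G^+|\ge k/8$.

By Lemma 1, the rollout changes the policy at every state of $G^+$, and every action it selects has advantage at least $3\Delta/8$. Only layer $h$ changes, so by (1) the gain is at least $(k/8)(p/2)(3\Delta/8)\ge\Gamma$. ∎

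**Lemma 2.** On $\mathcal E$, every block has charge at most $\min\{B_{\rm end}/M,\ \kappa\sqrt{SAn}\}$, where $B_{\rm end}$ is the final budget. Also $\gamma_1,\gamma_2\le v_*-v(\mu)$, and if $T'\ge1$,
$$\gamma_2\ge v_*-v(\mu)-2\kappa\sqrt{SA/T'}.$$

*Proof.* Replays have charge $0$. An MVP block has charge at most $\kappa\sqrt{SAT'}$, which satisfies both bounds.

By Lemma 1(c), a scouting probe has charge at most $b/M$. By (2), a rollout has charge at most $n\Gamma/(2M)$. Since $|U|\le1/p$, condition (2) also gives $|U|AN\le T$. Therefore each of these charges is at most
$$|U|AN\Delta\le\sqrt{T\cdot SAN\Delta^2}=16\sqrt{\ell SAT}\le\kappa\sqrt{SAn}.$$
The claims about $\gamma_1$ and $\gamma_2$ follow from the definition of $\mathcal E$. ∎

## C Proofs of the Upper Bounds

### C.1 Proof of Theorem 1

Put $g=v(\pi)-v(\mu)$ and $\lambda=g/\varepsilon$. By (4), it suffices to bound $ng$ plus the total charge on $\mathcal E$. The complement of $\mathcal E$ contributes at most $2/n$.

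Let $\lambda_0\ge2M$ be a sufficiently large polynomial in $H\ell$. The total charge is at most $(M+1)\kappa\sqrt{SAn}=\tilde O(n\varepsilon)$, so the theorem holds if $\lambda\le\lambda_0$. Assume now that $\lambda>\lambda_0$. The factors hidden by $\tilde O$ below do not depend on $\lambda_0$.

Let $T$ be the power of two in $(n/(2\lambda),\,n/\lambda]$. Since $n\varepsilon\ge1\ge g$, we have $1\le T\le n/(2M)$. Moreover,
$$T\ge\lambda\,n\varepsilon^2/(2g^2).\tag{5}$$
We claim that the algorithm switches by the end of epoch $T$. Given the claim, at most $MT$ episodes precede the switch. By Lemma 2 and Proposition 1, the quantity to be bounded is then at most
$$gMT+(M+1)\kappa\sqrt{SAn}=\tilde O(n\varepsilon).$$

To prove the claim, suppose that epoch $T$ is reached. Since $\tau=\tilde O(\varepsilon)\le g/2$, it suffices to find a certificate of size $g/2$.

If $\varepsilon\ge\varepsilon_{\rm off}$, we use $m+T\ge(m+n)/(2\lambda)$ in Proposition 2 to get
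$$\gamma_1\ge g-14H\sqrt{2\ell\lambda}\,\varepsilon\ge g/2 .$$
If $\varepsilon<\varepsilon_{\rm off}$, it suffices to show that in step 3
$$B\ge\lambda SA/g.\tag{6}$$
Indeed, (5), (6) and $n\varepsilon^2\ge SA$ give $T'\ge\lambda SA/(2g^2)$, and Lemma 2 then gives $\gamma_2\ge g/2$.

In regime III, (6) holds because $b\ge SA/\varepsilon$. It remains to treat $\varepsilon_{\rm s}\le\varepsilon<\varepsilon_{\rm off}$. Here (5) gives
$$T\ge\lambda SAC_{\rm s}/(2g^2).\tag{7}$$

**Step 1: a true hypothesis.** Call $s$ *relevant* if $\alpha(s,\pi(s))\ge g/(4H)$ and $d^\pi(s)\alpha(s,\pi(s))\ge g/(4S)$. The other states contribute at most $g/2$ to (1). By (7), a relevant state has $Td^\mu(s)\ge Tg/(4SC_{\rm s})\ge4\ell$. Hence $\hat d(s)\ge d^\mu(s)/4>0$.

Group the relevant states by their layer $h$ and by the powers of two $\Delta,p,w$ with
$$\Delta\le\alpha(s,\pi(s))<2\Delta,\qquad p\le\hat d(s)<2p,\qquad w\le d^\pi(s)<2w .$$
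Since $g\ge n^{-1/2}$, there are at most $H\ell^3$ groups. So some group $G$ contributes at least $g/(2H\ell^3)$ to (1). Let $k$ be the largest power of two not exceeding $|G|$. Then
$$kw\Delta\ge\frac{g}{16H\ell^3},\qquad \Delta\ge\frac g{8H},\qquad w\Delta\ge\frac g{16S},\qquad w\le8C_{\rm s}p.\tag{8}$$
In particular, $\rho\le32\ell/k=\tilde O(w\Delta/g)$.

**Step 2: it is eligible.** By (7) and (8),
$$AN/p=\tilde O\big(AC_{\rm s}/(w\Delta^2)\big)=\tilde O(SAC_{\rm s}/g^2)=\tilde O(T/\lambda).$$
This gives the first condition in (2). Next, (8) and $n/C_{\rm s}\ge SA/\varepsilon^2$ give
$$n\Gamma\ge\frac{ng}{2^{13}H\ell^3C_{\rm s}}\ge\frac{\lambda^2SA}{2^{13}H\ell^3g}.\tag{9}$$
Since $SAN\Delta=\tilde O(SA/g)$, the second condition holds too.

**Step 3: its scout succeeds.** We show that for each marked $s\in G$, some source has $N$ samples of $(s,\pi(s))$. Note that $d^\mu(s,\pi(s))\ge w/C_{\rm a}$, and that on $\mathcal E$ a count with mean at least $4N$ is at least $N$.

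*Case $\varepsilon\ge\varepsilon_{\rm a}$.* In correlated replay the mean count is at least
$$T\min\{w/(C_{\rm a}\rho),\ p/(2A)\}.$$
The second term is at least $4N$ by (2). By (5), $T\ge\lambda C_{\rm a}/(2g^2)$, so the first term is at least $\lambda/\tilde O(g\Delta)$. This is at least $4N$ because $g\le8H\Delta$.

*Case $\varepsilon<\varepsilon_{\rm a}$ and $mw\ge4NC_{\rm a}$.* The offline data contain $N$ samples.

*Case $\varepsilon<\varepsilon_{\rm a}$ and $mw<4NC_{\rm a}$.* We are in regime II, so $b\ge AL_*/\varepsilon$ and $L_*\ge1$. From $|U|\le\min\{S,1/p\}$ we get
$$w|U|\le\min\{S,\ 8C_{\rm s},\ 4NSC_{\rm a}/m\}.$$
If $m\ge n$, the last term is $\tilde O(\varepsilon_{\rm off}^2/\varepsilon^2)$. If $m<n$, then $\varepsilon<\varepsilon_{\rm a}$ gives $\varepsilon_{\rm off}^2/\varepsilon^2\ge S/2$. In both cases $w|U|=\tilde O(L_*)$. At most $\frac32\rho|U|+\ell$ states are marked, and
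$$\big(\tfrac32\rho|U|+\ell\big)AN\Delta=\tilde O\big(A(w|U|+1)/g\big)=\tilde O(b/\lambda)\le b/M.$$
So the paid probe is run, and Lemma 1(b) supplies the samples.

Thus every marked state of $G$ passes. There are at least $k$ such states if $\rho=1$, and at least $15\ell\ge\rho k/4$ otherwise. The scout succeeds, so $B\ge n\Gamma/2$, and (9) implies (6). ∎

### C.2 Proof of Theorem 2

Work on $\mathcal E$. At least $n/2$ episodes follow the last block.

If there is no switch, the blocks have total charge at most $b+n\Gamma_*/2$ by Lemma 2. Each later episode has charge at most $-\Gamma_*$ by Proposition 3. The total is at most $b$.

If there is a switch, then $v_*-v(\mu)\ge\tau$. The total charge is at most $(M+1)\kappa\sqrt{SAn}-n\tau/2=0$.

The complement of $\mathcal E$ adds at most $1/n$ to (4). ∎

### C.3 Proof of Proposition 4

The assumptions imply $m\ge n$. Suppose the conclusion of Proposition 2 holds. Then the policy played has value at least $v(\mu)+\max\{\gamma,0\}$. This is at least $v(\mu)$ and at least $v(\pi)-\tilde O(\varepsilon_{\rm off})$. The failure probability is at most $(m+n)^{-2}\le\min\{n^{-2},\varepsilon\}$. ∎

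## D Proof of Theorem 3

In regime I, an instance with zero rewards suffices. The other regimes use the following facts.

**Lemma 3.** Let $K\ge4$ be even, let $\sigma_1,\dots,\sigma_K$ be independent uniform signs, and put $Z=\frac12\sum_i\sigma_i$.

- (a) For $j<K/2$, $\ \mathbb E[Z^{2j}\mid Z\text{ even}]=\mathbb E[Z^{2j}\mid Z\text{ odd}]$.
- (b) $\mathbb P(Z=0\mid Z\text{ even})\ge1/K$.
- (c) The means $z_0=\mathbb E[\,|Z|\mid Z\text{ even}]$ and $z_1=\mathbb E[\,|Z|\mid Z\text{ odd}]$ satisfy $z_1-z_0\ge1/K$.

*Proof.* We have $(-1)^Z=(-1)^{K/2}\prod_i\sigma_i$, which is orthogonal to all polynomials of degree below $K$. This gives (a). Part (b) holds because $0$ is the mode of $Z$.

For (c), let $Z'$ be half the sum of the first $K-2$ signs. Then
$$\mathbb E\big[(-1)^Z|Z|\ \big|\ Z'\big]=\tfrac14(-1)^{Z'}\big(2|Z'|-|Z'-1|-|Z'+1|\big)=-\tfrac12\mathbf 1\{Z'=0\}.$$
Hence $z_1-z_0=\mathbb P(Z'=0)\ge1/K$. ∎

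### D.1 Regimes III and IV: Parity Locks

A *pin* has $2(A-1)$ arms, half labelled $+$ and half labelled $-$. One arm, the *key*, pays Bernoulli$(\frac12+r)$, where $r\le1/4$. The others pay Bernoulli$(\frac12)$.

**Lemma 4.** Take $K$ pins with independent uniform keys, and let $\sigma_i$ be the label of key $i$. An adaptive observer makes at most $q\le(A-1)/(32r^2)$ pulls in each pin. The laws of its transcript given $\prod_i\sigma_i=1$ and given $\prod_i\sigma_i=-1$ are within $2^{-K}$ in total variation.

*Proof.* The posterior factorizes over pins. So the distance equals $\mathbb E\prod_i|\psi_i|$, where $\psi_i$ is the final posterior mean of $\sigma_i$.

For a history $y$ of one pin, let $u(y)$ be the largest expected final value of $|\psi|$ attainable with the remaining pulls. Then $u(y)\ge|\psi(y)|$. A pull in pin $i$ does not increase $u(y_i)$ in conditional expectation, and it leaves the other pins unchanged. Hence $\prod_iu(y_i)$ is a supermartingale, and the distance is at most $u(\varnothing)^K$.

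Now $u(\varnothing)$ is the largest distance between the transcript laws $P_+$ and $P_-$ of a single pin. Let $P_\circ$ be the law when there is no key. Convexity and the chain rule give $\mathrm{KL}(P_\circ\|P_\pm)\le4r^2q/(A-1)\le1/8$. Pinsker's inequality and the triangle inequality give $u(\varnothing)\le1/2$. ∎

**Construction.** Assume $\varepsilon<\min\{\varepsilon_{\rm s},\varepsilon_{\rm off}\}$, and set
$$K=2\lceil\log_2S\rceil,\quad W=\Big\lfloor\frac{S-1}{2K+1}\Big\rfloor,\quad r=\frac{\varepsilon}{2^{10}K^2},\quad \eta=\frac r{4K^2},\quad q=\Big\lfloor\frac{A-1}{32r^2}\Big\rfloor .$$
For large $S$ we have $W\ge S/(4K)$. Also $q\ge2^{13}K^4A/\varepsilon^2$, so
$$N_0:=\lfloor Wq/4\rfloor\ge2^8K^3SA/\varepsilon^2 .$$

The MDP has three layers.

1. At $s_1$, action $0$ *enters* a uniformly random lock $j\le W$. Every other action *exits* with the deterministic reward $\frac12+\frac r2+\frac{r(z_0+z_1)}{2K}$.
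2. At lock $j$, action $0$ selects the label $+$ and the other actions select $-$. The next state is $(j,i,\pm)$, with the selected label and a uniformly random $i\le K$.
3. At $(j,i,\pm)$, action $0$ pays Bernoulli$(\frac12)$. The other actions are the arms of pin $(j,i)$ with that label.

Let $Z_j$ be half the sum of the key labels in lock $j$. The best choice at a lock is its majority label. So the best value available on entering is
$$\frac12+\frac r2+\frac r{K}\cdot\frac1W\sum_j|Z_j| .$$

Put $\beta=\max\{2/C_{\rm s},\,2A/C_{\rm a}\}\le1/2$. The logging policy enters with probability $\beta$ and otherwise takes action $1$. At a lock it takes actions $0$ and $1$ equally often. At the last layer it gives each arm probability $2/(\beta C_{\rm a})\le1/A$, and action $0$ the rest.

An optimal policy can be chosen that either exits by action $1$, or enters, uses actions $0$ and $1$ at locks, and pulls an arm. Its state ratios are at most $2/\beta\le C_{\rm s}$, and its state-action ratios are at most $C_{\rm a}$. So every choice of keys gives an instance of $\mathcal I(C_{\rm s},C_{\rm a})$. The assumption on $\varepsilon$ gives
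$$n\beta\le2SA/\varepsilon^2\le N_0/(16K^2).\tag{10}$$

**Priors.** Under prior $0$, the keys are uniform subject to every $Z_j$ being even. Under prior $1$, every $Z_j$ is odd. Let $\mathbb P_e$ be prior $e$ conditioned on
$$\Big|\frac1W\sum_j|Z_j|-z_e\Big|\le\frac1{4K}.$$
By Chebyshev's inequality, this condition fails with probability at most $4K^3/W\le1/32$. By Lemma 3(c), each entry loses at least $\eta$ in expectation under $\mathbb P_0$, and each exit loses at least $\eta$ under $\mathbb P_1$.

**Indistinguishability.** Let $N_1=\min\{N_0,\lceil n/2\rceil\}$, and let $F$ be the event that the learner enters at least $N_1$ times.

The expected number of offline pulls in a pin is $2m(A-1)/(WKC_{\rm a})\le8A/\varepsilon^2\le q/4$. Draw the destinations $(j,i)$ of the first $N_0$ entries in advance. Each pin receives at most $q/4$ of them in expectation. By (3), with probability at least $1-Se^{-q/8}\ge31/32$, no pin has more than $q$ pulls before $F$ is decided.

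Halt the process just before any pin would exceed $q$ pulls. Change the parities of the locks one at a time and apply Lemma 4, with the other locks simulated by the observer. The halted transcripts under the two unconditioned priors are then within $W2^{-K}\le1/32$. Adding the errors from halting and conditioning gives
$$|\mathbb P_1(F)-\mathbb P_0(F)|\le5/32 .$$

**Conclusion.** For large $c_0$, the hypothesis of the theorem gives $R_n\le n\eta/8$. Outside $F$ the learner exits at least $n/2$ times, so $\mathbb P_1(F)\ge3/4$. Hence $\mathbb P_0(F)\ge1/2$, and the average regret under $\mathbb P_0$ is at least $\eta N_1/2$.

This rules out $N_1=\lceil n/2\rceil$. Therefore $SA/\varepsilon^2\le N_0=N_1\le n$, which excludes regime IV.

Under $\mathbb P_0$ we have $v_*-v(\mu)\le\beta r=4K^2\beta\eta$. By (10), the average of $R_n^{\rm off}$ under $\mathbb P_0$ is at least
$$\frac{\eta N_0}{2}-4K^2\eta\,n\beta\ \ge\ \frac{\eta N_0}4\ \ge\ \frac{SA}{64K\varepsilon}.$$
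This proves the theorem in regime III. ∎

### D.2 Regime II: Hidden Arms

Let $L$ be the largest power of two not exceeding $\max\{1,L_*/4\}$, so that $L_*/8\le L\le L_*$. Since $\varepsilon\ge\varepsilon_{\rm on}$, we have $L_*\le C_{\rm a}/A$. With $C_{\rm a}\ge4A$, this gives $AL\le C_{\rm a}/4$. Now set
$$K=4\lceil\log_2(16SA)\rceil,\quad W=\Big\lfloor\frac{S-1}{2L}\Big\rfloor,\quad r=\frac{\varepsilon}{32K^4},\quad q=\Big\lfloor\frac1{16r^2K^4}\Big\rfloor .$$
Then $W\ge S/(8L)$, $\ q\ge32K^4/\varepsilon^2$ and $SA\,2^{-K/2}\le1/(16K)$.

**Construction.** From $s_1$, every action leads to the root of one of $W$ complete binary trees, chosen uniformly. Each tree has $L$ leaves. Inside a tree, action $0$ moves left and the others move right. At a leaf, action $0$ pays $\frac12$. Each other action is an *arm* $e$ and pays Bernoulli$(\frac12+x_e)$.

The logging policy takes action $0$ at $s_1$, and actions $0$ and $1$ equally often inside the trees. At a leaf it gives each arm probability $L/C_{\rm a}$, and action $0$ the rest. For any means, some optimal policy has state ratios at most $L\le C_{\rm s}$ and state-action ratios at most $C_{\rm a}$.

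**Priors.** Let $\nu_0$ and $\nu_1$ be the laws of $x=r(1-2Z^2)$ given that $Z$ is odd and even, respectively. Both are supported in $[-rK^2,r]$, and $x\le-r$ under $\nu_0$. By Lemma 3, $\nu_1(\{r\})\ge1/K$, and the moments of order below $K/2$ agree.

Choose one *special* arm uniformly in each tree. Under $\mathbb P_0$, all $x_e$ are drawn independently from $\nu_0$. Under $\mathbb P_1$, the special arms use $\nu_1$ instead.

**Indistinguishability.** Code the first $q$ rewards of an arm as signs $y_i$. Their density relative to the uniform law is $\mathbb E\prod_i(1+2xy_i)$. By Parseval's identity, the squared $L^2$ distance between the densities for $\nu_0$ and $\nu_1$ is at most
$$4\sum_{j\ge K/2}(4qr^2K^4)^j\le\tfrac{16}3\,2^{-K}.$$
So their total variation distance is at most $2^{1-K/2}$.

Let $D$ be the number of online pulls of arms. Suppose, for a contradiction, that
$$\mathbb E_0D\le\frac{\min\{qL(A-1),\ n\}}{16K}.\tag{11}$$
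Couple the runs under the two priors by optimally coupling the first $q$ rewards of each special arm. Share the special positions, the rewards of the other arms, and the randomness of transitions and policies. The runs can then differ only in one of three ways.

1. The first $q$ rewards of some special arm differ. This has probability at most $W2^{1-K/2}\le1/(16K)$.
2. Some arm has more than $q/2$ offline pulls. Each arm has mean count $m/(WC_{\rm a})\le8/\varepsilon^2\le q/4$, because $L\le\varepsilon_{\rm off}^2/\varepsilon^2$. By (3), the probability is at most $SAe^{-q/16}\le1/(16K)$.
3. Some special arm has more than $q/2$ online pulls in the $\mathbb P_0$ run. That run is independent of the special positions and has at most $2D/q$ such heavily pulled arms. By (11), the probability is at most $1/(8K)$.

Thus $\mathbb E_1D\le\mathbb E_0D+n/(4K)\le n/(2K)$.

**Conclusion.** Under $\mathbb P_1$ we have $\mathbb Ev_*\ge\frac12+r/K$, and no arm has mean above $\frac12+r$. The average regret is therefore at least $nr/K-r\,\mathbb E_1D\ge nr/(2K)$. For large $c_0$, the hypothesis of the theorem gives $R_n\le nr/(16K)$. So (11) is false.

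Under $\mathbb P_0$ the average regret is at least $r\,\mathbb E_0D$, so $\mathbb E_0D\le n/(16K)$. Since (11) is false, it follows that $\mathbb E_0D>qL(A-1)/(16K)$.

Finally, $v_*-v(\mu)\le rK^2L(A-1)/C_{\rm a}$ under $\mathbb P_0$, and $n/C_{\rm a}\le1/\varepsilon^2$. The average of $R_n^{\rm off}$ under $\mathbb P_0$ is therefore at least
$$rL(A-1)\Big(\frac q{16K}-\frac{K^2}{\varepsilon^2}\Big)\ \ge\ \frac{L(A-1)}{32K\varepsilon}\ \ge\ \frac{\Phi(\varepsilon)}{512K}.\qquad∎$$
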